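# Distributed Stochastic Non-Convex Optimization: Momentum-Based Variance Reduction Is Asymptotically Efficient Without Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ workers holding different data, momentum-based variance reduction finds an $\epsilon$-stationary point using $\tilde O(K^{-1}\epsilon^{-3})$ samples per worker, which is optimal in the worst case up to logarithms. We show that on analytic and semi-algebraic objectives with bounded sublevel sets, the true cost is that of estimating one gradient. First, we bound the complexity of an adaptive algorithm by the length of the descent. This gives $O(K^{-1}\epsilon^{-2}+\epsilon^{-1})$ for every such objective, and more generally under the Kurdyka–Łojasiewicz property. Our main result identifies the exact constant. A non-adaptive algorithm that knows no problem parameter makes the gradient, after $N$ samples per worker, asymptotically as small as the error of the mean of all $KN$ stochastic gradients at its limit point. The Hessian there may be singular or fail to exist, and the critical set may be singular. This extends Polyak–Ruppert optimality to degenerate problems, with exactly linear speedup and, if desired, only $O(\sqrt N)$ communication rounds. The constant cannot be improved, and no method using one gradient per sample attains even this rate on all Łojasiewicz objectives.

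## I. Introduction

A server and $K$ workers wish to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1K\sum_{k=1}^K f^{(k)}(x)\Big\},\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi),\tag{1}$$

where $f$ is non-convex and only worker $k$ can sample from $\mathcal D^{(k)}$. Khanduri et al. [1] distributed the STORM method [2] and reached $\mathbb E\|\nabla f\|\le\epsilon$ with $\tilde O(K^{-1}\epsilon^{-3})$ samples per worker. Up to logarithms, this matches the lower bound of [3].

That lower bound uses a new function, in a larger dimension, for each $\epsilon$. In applications the objective is fixed and has structure. It is a polynomial in matrix completion and tensor decomposition, and it is analytic for networks with analytic activations and losses on bounded data.

For a fixed objective there is a natural benchmark. Suppose a stationary point were given to us, and each worker averaged $N$ gradients there. The result would have an error with covariance $\Sigma/(KN)$, where $\Sigma$ is the noise covariance. Can we *find* a point whose gradient is this small with the same samples?

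The answer is known to be yes at a minimizer with a non-singular Hessian, by averaging SGD [4]. Overparametrized and latent-variable models often lack this curvature, and without it the method fails. On $f(y)=y^{2k}$, even with no noise, small steps of order $t^{-\alpha}$ give a gradient of order $t^{-(1-\alpha)(2k-1)/(2k-2)}$, with or without averaging. For each $\alpha$ in the classical range $(1/2,1)$, this is slower than $t^{-1/2}$ once $k$ is large. We show that momentum-based variance reduction needs no curvature.

### A. Related Work and Contributions

*1) Centralized algorithms.* SPIDER [5] and STORM [2] attain the worst-case exponent $3$. Faster rates are known under a *global* gradient domination condition, which excludes non-optimal critical points. PAGER [6] obtains them with parameters tuned to the exponent in that condition. Momentum of order $1/t$ is used under weak gradient domination in [7], and [8] treats STORM under the Polyak–Łojasiewicz condition. Lower bounds for gradient-dominated classes are studied in [9].

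Under *local* Łojasiewicz inequalities, the known rates for SGD deteriorate with the degeneracy [10]. Convergence of the iterates of a momentum method under such inequalities is studied in [11].

Sharp constants have required curvature. The closest work is ROOT-SGD [12], which is the STORM recursion with momentum $1/t$ and is efficient for strongly convex objectives. We take that momentum and its martingale representation from there. Dereich and Kassing [13] extend [4] to manifolds of minimizers whose Hessian is non-singular in the normal directions.

Our length functional is the level-set integral from the theory of Łojasiewicz inequalities [14], [15]. Path length is used to set batch sizes for finite sums in [16].

*2) Distributed algorithms.* The methods of [17], [18] reduce the communication of [1] to order $\epsilon^{-2}$ rounds, with order $K^{-1}\epsilon^{-3}$ samples per worker. We keep the estimator of [1], and likewise allow arbitrary heterogeneity. Our contributions are as follows.

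- **A bound for every smooth objective** (Theorem IV.3). The adaptive algorithm L-STORM has a cost governed by the length of the descent. The cost is $O(\epsilon^{-3})$ always. With a compact sublevel set it is $\epsilon^{-2-o(1)}$ for $C^\infty$ objectives and $O(\epsilon^{-2})$ for Kurdyka–Łojasiewicz objectives.
- **The exact constant** (Theorem V.4, the main result). The non-adaptive algorithm E-STORM meets the sample-mean benchmark on every Łojasiewicz objective, under local assumptions and with no tuning. At isolated critical points of an analytic objective, however degenerate, its gradient obeys a central limit theorem.
- **Optimality** (Theorems VI.1 and VI.2). The constant is best possible, and the second gradient evaluation per sample is necessary.

### B. Paper Organization

Section II states the assumptions. Sections III and IV present and analyze L-STORM, and Section V does the same for E-STORM. Section VI proves the lower bounds and Section VII concludes. Two auxiliary lemmas are in the Appendix.

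### C. Notations

Norms are Euclidean and logarithms are natural. We write $\mathbb E_t$ for expectation given the first $t$ rounds, and $\mathbb E_a$ for expectation over the random output index alone. The symbol $\Rightarrow$ denotes convergence in distribution. The vector $Z$ is standard Gaussian and independent of everything else.

## II. Problem Formulation

The objective (1) is bounded below, $x_1$ is the initial point, and $\Delta=f(x_1)-\inf f$.

**Assumption 1 (local smoothness and variance).** All samples are independent, and $\mathbb E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x)$. For each $R$ there are finite $L,\sigma$ such that, for all $k$ and $\|x\|,\|y\|\le R$,

$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2,\qquad \mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2 .$$

**Assumption 2 (global version).** Assumption 1 holds with $L,\sigma$ independent of $R$.

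Assumption 2 is what the analysis of D-STORM in [1] uses. Our main result needs only Assumption 1. Under it, $\nabla f$ is $L$-Lipschitz on the ball of radius $R$, and

$$\Sigma(x)=\frac1K\sum_{k=1}^K\operatorname{Cov}\big(\nabla f^{(k)}(x;\xi)\big)$$

is continuous. Differences between the workers' mean gradients do not enter $\Sigma$.

**Definition II.1 (descent length).** Let $m(v)=\inf\{\|\nabla f(x)\|:f(x)=v\}$ and

$$\ell_f(\epsilon)=\int_{\inf f}^{f(x_1)}\frac{dv}{\max\{m(v),\epsilon\}} .$$

The function $m$ is measurable, since $\{m<c\}=f(\{\|\nabla f\|<c\})$ is $\sigma$-compact.

**Definition II.2 (Łojasiewicz and KL functions).** We call $f$ a *Łojasiewicz function* if every $\bar x$ has an exponent $p\in(1,2]$ and a constant $C$ such that

$$|f(x)-f(\bar x)|\le C\|\nabla f(x)\|^p\quad\text{for }x\text{ near }\bar x .$$

More generally, $f$ is *Kurdyka–Łojasiewicz (KL)* if every $\bar x$ has a continuous increasing $\varphi$ on $[0,\infty)$, of class $C^1$ on $(0,\infty)$, such that $\varphi'(|f(x)-f(\bar x)|)\|\nabla f(x)\|\ge1$ for all $x$ near $\bar x$ with $f(x)\ne f(\bar x)$.

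Real-analytic functions and $C^1$ semi-algebraic functions are Łojasiewicz, and $C^1$ functions definable in an o-minimal structure are KL [14], [19]. Both properties allow saddles and non-global minima.

**Definition II.3 (regular manifold).** Let $\mathcal M$ be an embedded $C^1$ submanifold of critical points, and let $P(\bar x)$ project onto its normal space at $\bar x$. We call $\mathcal M$ *regular* if every $\bar x\in\mathcal M$ has a $q>0$ such that, as $x\to\bar x$,

$$\operatorname{dist}(x,\mathcal M)=O(\|\nabla f(x)\|^q),\qquad (I-P(\bar x))\nabla f(x)=o(\|\nabla f(x)\|).$$

The isolated critical points of an analytic or semi-algebraic function form a regular manifold with $P=I$, by Łojasiewicz's distance inequality [19]. The unit sphere is regular for $(\|x\|^2-1)^4$, although the Hessian vanishes on it. Regularity is needed only for part (iii) of Theorem V.4.

## III. Adaptive Distributed Algorithm: L-STORM

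### A. The Gradient Estimator

In round $t$, each worker draws $b_t$ fresh samples. Let $g_t(x)$ be the average of the $Kb_t$ sample gradients at $x$. Both algorithms use the recursion of [1], [2]:

$$d_1=g_1(x_1),\qquad d_t=g_t(x_t)+(1-a_t)\big(d_{t-1}-g_t(x_{t-1})\big).\tag{2}$$

Each sample is evaluated at two points, and each worker sends one vector per round. Put $e_t=d_t-\nabla f(x_t)$ and $\zeta_t=g_t-\nabla f$. Then

$$e_{t+1}=(1-a_{t+1})e_t+a_{t+1}\zeta_{t+1}(x_{t+1})+(1-a_{t+1})\big(\zeta_{t+1}(x_{t+1})-\zeta_{t+1}(x_t)\big).\tag{3}$$

The point $x_{t+1}$ is determined by the first $t$ rounds. By independence of the samples, whenever $x_t,x_{t+1}$ lie in a ball on which $L,\sigma$ are valid,

$$\mathbb E_te_{t+1}=(1-a_{t+1})e_t,\qquad \mathbb E_t\|e_{t+1}-\mathbb E_te_{t+1}\|^2\le\frac{2a_{t+1}^2\sigma^2+2L^2\|x_{t+1}-x_t\|^2}{Kb_{t+1}} .\tag{4}$$

### B. Algorithm: L-STORM

The algorithm takes steps of fixed length, as SPIDER does, and decides from the data when to move and when to stop.

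> **Algorithm 1 (L-STORM).** Given $\epsilon,L,\sigma$, set
> $$\kappa=\frac{\epsilon}{200},\qquad n=\max\Big\{1,\Big\lceil\frac{4\sigma^2}{K\kappa^2}\Big\rceil\Big\},\qquad s=\frac{\kappa}{2L}\min\Big\{1,\sqrt{K/n}\Big\}.$$
> For $t=1,2,\dots$:
> 1. Compute $d_t$ from (2) with $b_t=1$ and $a_t=1/\min\{t,n\}$.
> 2. If $\|d_t\|>\epsilon/2$, *move*: set $x_{t+1}=x_t-s\,d_t/\|d_t\|$. Otherwise the round is *idle* and $x_{t+1}=x_t$.
> 3. If $t\ge n$ and at least half of the rounds so far were idle, set $T=t$ and return $x_a$, with $a$ uniform among the idle rounds.

## IV. Analysis: L-STORM

Assumption 2 holds in this section. For the analysis we let the recursion continue past $T$. Put $S_t=\sum_{i\le t}\|e_i\|$ and $\ell=\ell_f(\epsilon)$.

**Lemma IV.1 (descent).** The number $M_t$ of moves in the first $t$ rounds satisfies $M_t\le 3\ell/s+19S_t/\epsilon$.

*Proof.* Let $\Psi(v)=\int_{\inf f}^v du/\max\{m(u),\epsilon\}$. This function is non-negative, non-decreasing and $1/\epsilon$-Lipschitz, and $\Psi(f(x_1))=\ell$. Consider a move in round $i$, and note that $Ls\le\epsilon/16$.

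Suppose $\|e_i\|\le\epsilon/16$. Every $y$ on the segment $[x_i,x_{i+1}]$ then satisfies $\|\nabla f(y)-d_i\|\le\epsilon/8\le\|d_i\|/4$. So $f$ falls by at least $\frac34s\|d_i\|$, and each value $v$ it crosses has $\max\{m(v),\epsilon\}\le2\|d_i\|$. Hence $\Psi\circ f$ falls by at least $3s/8$.

Suppose $\|e_i\|>\epsilon/16$. By smoothness, $f$ rises by at most $s(\|e_i\|-\|d_i\|+Ls/2)\le s\|e_i\|$. Hence $\Psi\circ f$ rises by at most $s\|e_i\|/\epsilon$.

In both cases the change in $\Psi\circ f$ is at most $-3s/8+7s\|e_i\|/\epsilon$. Summing over the moves proves the lemma. ∎

**Lemma IV.2 (accumulated error).** Every bounded stopping time $\tau\ge n$ satisfies $\mathbb ES_\tau\le5\kappa n+2\kappa\,\mathbb E\tau$. Moreover, $\mathbb E\sup_{t\ge n}S_t/t\le15\kappa$.

*Proof.* The parameters give $2\sigma^2/K\le n\kappa^2/2$ and $2L^2s^2/K\le\kappa^2/(2n)$. For $t\le n$, (4) shows that $te_t$ is a martingale whose increments have variance at most $n\kappa^2$. Thus $\mathbb E\|e_t\|^2\le n\kappa^2/t$.

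For $t\ge n$, the variance in (4) is at most $\kappa^2/n$. Let $V_t=(\|e_t\|^2+\kappa^2)^{1/2}$. Concavity of the square root and $V_t\ge\kappa$ give

$$\mathbb E_tV_{t+1}\le\Big(V_t^2-\frac{V_t^2-2\kappa^2}{n}\Big)^{1/2}\le V_t-\frac{V_t}{2n}+\frac\kappa n .$$

Define the martingale $X_t=\sum_{i=n}^{t-1}(V_{i+1}-\mathbb E_iV_{i+1})$. Its increments have variance at most $\kappa^2/n$, because $V_t$ is a $1$-Lipschitz function of $e_t$. Summing the last display yields, for $t\ge n$,

$$S_t\le Y+2\kappa t+2nX_t,\qquad Y:=\sum_{i<n}\|e_i\|+2nV_n,\qquad \mathbb EY\le5\kappa n .$$

Optional stopping proves the first claim. Doob's inequality on the intervals $[2^in,2^{i+1}n]$ gives

$$\mathbb E\sup_{t\ge n}\frac{X_t^2}{t^2}\le\sum_{i\ge0}\frac{4\cdot2^{i+1}\kappa^2}{4^in^2}=\frac{16\kappa^2}{n^2}.$$

Therefore $\mathbb E\sup_{t\ge n}S_t/t\le5\kappa+2\kappa+8\kappa$. ∎

**Theorem IV.3.** Under Assumption 2, L-STORM returns a point with $\mathbb E\|\nabla f(x_a)\|\le\epsilon$. Its number $T$ of rounds, which is also the number of samples per worker, satisfies

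$$\mathbb ET=O\Big(1+\frac{\sigma^2+\sigma L\,\ell_f(\epsilon)}{K\epsilon^2}+\frac{L\,\ell_f(\epsilon)}{\epsilon}\Big)$$

with a numerical constant.

*Proof.* Let $\tau=\min\{T,k\}$ for an integer $k\ge n$. Either $\tau=n$, or the stopping test failed in round $\tau-1$. In both cases $\tau/2\le n/2+M_\tau$. The two lemmas give

$$\tfrac12\mathbb E\tau\le\frac n2+\frac{3\ell}{s}+\frac{19}{200}(5n+2\,\mathbb E\tau).$$

Hence $\mathbb E\tau\le4n+12\ell/s$. Let $k\to\infty$ and substitute $n$ and $s$ to obtain the bound on $\mathbb ET$.

At least $T/2$ rounds are idle, and each has $\|\nabla f(x_t)\|\le\epsilon/2+\|e_t\|$. Thus $\mathbb E\|\nabla f(x_a)\|\le\epsilon/2+2\,\mathbb E[S_T/T]\le\epsilon/2+30\kappa\le\epsilon$. ∎

**Corollary 1.** We always have $\ell_f(\epsilon)\le\Delta/\epsilon$. If $\{f\le f(x_1)\}$ is compact, then also:

1. for KL objectives, $\sup_\epsilon\ell_f(\epsilon)<\infty$, so $\mathbb ET=O(K^{-1}\epsilon^{-2}+\epsilon^{-1})$ as $\epsilon\to0$;
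2. for $C^\infty$ objectives, $\ell_f(\epsilon)=O(\epsilon^{-\delta})$ for every $\delta>0$.

*Proof.* The first claim is immediate. For item 1, fix $\bar v\in[\min f,f(x_1)]$ and cover the compact set $\{f=\bar v\}$ by finitely many KL neighborhoods, with functions $\varphi_i$. By compactness they also cover $\{f=v\}$ for $v\le f(x_1)$ close to $\bar v$. For such $v\ne\bar v$ we have $1/m(v)\le\sum_i\varphi_i'(|v-\bar v|)$. So $1/m$ is locally integrable on a compact interval, hence integrable.

For item 2 we use Yomdin's theorem [20]. For a $C^k$ function on a closed ball and small $h$, the values taken where $\|\nabla f\|\le\gamma$ can be covered by $O(h^{-d/k}+\gamma h^{-1-(d-1)/k})$ intervals of length $h$. With $h=\gamma^{k/(k-1)}$, the measure $\mu(\gamma)$ of $\{v\le f(x_1):m(v)<\gamma\}$ is $O(\gamma^{(k-d)/(k-1)})$. Now use $\ell_f(\epsilon)=\int_\epsilon^\infty\mu(\gamma)\gamma^{-2}d\gamma$ and $\mu\le\Delta$, and take $k$ large. ∎

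*Remark 1.* The bound $\ell_f\le\Delta/\epsilon$ recovers the complexity of [1] without its logarithm. It also shows that the class $\{f:\ell_f(\epsilon)\le\ell\}$ contains the hard instances of [3] with $\Delta=\ell\epsilon$. Their lower bound of order $\sigma L\Delta\epsilon^{-3}+\sigma^2\epsilon^{-2}$ total samples is $K$ times the middle term of Theorem IV.3. The speedup is linear for $K\le\sigma/\epsilon$.

## V. Non-Adaptive Distributed Algorithm: E-STORM

The length $\ell_f$ can be very large. We now remove it from the leading term, together with all other geometric constants.

> **Algorithm 2 (E-STORM).** Choose any $\eta>0$, and either $b_t=1$ for all $t$ or $b_t=t$ for all $t$. Let $N_t=\sum_{i\le t}b_i$. In round $t$, compute $d_t$ from (2) with $a_t=b_t/N_t$, and set
> $$x_{t+1}=x_t-\eta_td_t,\qquad \eta_t=\frac{\eta\sqrt{b_t/t}}{\log^2(t+1)} .$$
> After any $T\ge3$ rounds, return $x_a$, with $a$ drawn from the last $w=\lfloor T/\log T\rfloor$ rounds with probability proportional to $\eta_a$.

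Each worker has then used $N_T$ samples. Let $\Omega$ be the event that the iterates are bounded. If $f$ has bounded sublevel sets, $\Omega$ has probability one under Assumption 2. Under Assumption 1 alone, a restart rule enforces boundedness (Lemma A.2).

### A. Analysis: E-STORM

Let Assumption 1 hold and let $f$ be Łojasiewicz. Fix $R\ge\|x_1\|$. Let $\chi_t$ be the indicator that $x_1,\dots,x_t$ lie in the ball of radius $R$, and let $\Omega_R=\{\chi_t=1\text{ for all }t\}$. Note that $\chi_{t+1}$ is known after round $t$.

The next three lemmas hold almost surely on $\Omega_R$. The symbols $\lesssim$ and $O(\cdot)$ hide finite random constants that do not depend on time.

We use throughout the identity

$$2\langle\nabla f(x_t),d_t\rangle=\|\nabla f(x_t)\|^2+\|d_t\|^2-\|e_t\|^2.\tag{5}$$

When $\chi_{t+1}=1$ and $L\eta_t\le1/2$, it combines with smoothness to give

$$f(x_{t+1})\le f(x_t)-\frac{\eta_t}2\|\nabla f(x_t)\|^2-\frac{\eta_t}4\|d_t\|^2+\frac{\eta_t}2\|e_t\|^2.\tag{6}$$

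Multiplying (3) by $N_{t+1}$ and summing gives $N_te_t=A_t+B_t$, where

$$A_t=\sum_{i=1}^tb_i\zeta_i(x_i),\qquad B_t=\sum_{i=2}^tN_{i-1}\big(\zeta_i(x_i)-\zeta_i(x_{i-1})\big).$$

The term $A_t$ is the noise of a sample mean. The term $B_t$ is the cost of moving, and the difficulty is to show that it is negligible, since errors cause movement and movement causes errors. We multiply the $i$-th increment of each sum by $\chi_i$. This changes nothing on $\Omega_R$ and makes both sums square-integrable martingales.

For $j\ge1$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Put $\rho=2$ if $b_t=1$, and $\rho=4$ if $b_t=t$. On $I_j$ we have $N_t\asymp\rho^j$ and $2^j\eta_t\asymp\rho^{j/2}/j^2$. Define

$$G_j=2^{-j}\sum_{t\in I_j}\big(\|\nabla f(x_t)\|^2+\|d_t\|^2\big),\qquad E_j=\max_{t\in I_j}\|e_t\|^2 .$$

Choose $t_j\in I_j$ with $\|\nabla f(x_{t_j})\|^2\le G_j$.

**Lemma V.1 (descent and error growth).** The values $f(x_t)$ converge to a limit $v$, the sequence $G_j$ is bounded, and

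$$E_j\lesssim j^{3/2}\Big(\rho^{-j}+\sum_{i=1}^j\rho^{-2(j-i)}\,i^{-4}\,G_i\Big).\tag{7}$$

*Proof.* We use a potential of the kind in [1], [2]:

$$\Phi_t=\chi_t\Big(f(x_t)-\min_{\|x\|\le R}f(x)+t\eta_t\|e_t\|^2\Big).$$

Since $1/t\le a_t\le2/t$ and $\eta_t$ decreases, we have $(t+1)\eta_{t+1}(1-a_{t+1})^2\le(t-\frac12)\eta_t$. This absorbs the last term of (6). The variance in (4) contributes at most a constant times

$$\frac{\eta_t}{tb_t}+\frac{t\eta_t^2}{b_t}\,\eta_t\|d_t\|^2,\qquad\text{where}\quad \frac{t\eta_t^2}{b_t}=\frac{\eta^2}{\log^4(t+1)} .$$

So there are deterministic $c_R,C_R>0$, independent of $\eta$, such that whenever $\eta/\log^2(t+1)\le c_R$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\chi_{t+1}\frac{\eta_t}8\big(\|\nabla f(x_t)\|^2+\|d_t\|^2\big)+\frac{C_R\eta_t}{tb_t}.\tag{8}$$

The last term is summable. By supermartingale convergence, $\Phi_t$ converges and the subtracted terms have a finite sum. In particular $G_j\lesssim j^2\rho^{-j/2}$.

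The predictable quadratic variation of $A_t$ is $O(N_t)$. For $t\in I_j$, that of $B_t$ is

$$\langle B\rangle_t\lesssim\sum_{i<t}\frac{N_i^2\eta_i^2}{b_i}\|d_i\|^2\lesssim1+\sum_{i=1}^j\rho^{2i}i^{-4}G_i .\tag{9}$$

Both variations grow at most exponentially in $j$. Apply Lemma A.1 to both martingales and divide by $N_t^2$ to obtain (7).

Inserting $G_j\lesssim j^2\rho^{-j/2}$ into (7) gives $E_j\lesssim\rho^{-j/2}$. Thus $t\eta_t\|e_t\|^2\to0$, and $f(x_t)$ converges because $\Phi_t$ does. ∎

**Lemma V.2 (self-improvement).** We have $G_j+E_j\lesssim j^{3/2}\rho^{-j}$ and $B_t=o(\sqrt{N_t})$. The iterates have finite total length and converge to a critical point $x_\infty$.

*Proof.* Cover the compact set $\{f=v,\ \|x\|\le R\}$ by finitely many Łojasiewicz neighborhoods, and let $p\in(1,2]$ be the smallest of their exponents. Since $f(x_t)\to v$, the iterates eventually lie in their union. The gradient is bounded on the ball, so for large $t$,

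$$|f(x_t)-v|\le C\|\nabla f(x_t)\|^p.\tag{10}$$

Sum (6) from $t_{j-1}$ to $t_{j+1}-1$, a range that contains $I_j$, and apply (10) at both ends. For large $j$ this gives

$$G_j\lesssim j^2\rho^{-j/2}\big(G_{j-1}^{p/2}+G_{j+1}^{p/2}\big)+E_{j-1}+E_j+E_{j+1}.\tag{11}$$

Call $\beta\in[0,1]$ *valid* if $G_j\lesssim j^{3/2}\rho^{-\beta j}$. The value $0$ is valid. We claim that if $\beta$ is valid, then so is every $\beta'\in[0,1]$ with $\beta'<(1+p\beta)/2$.

Put $u_j=G_j\,j^{-3/2}\rho^{\beta'j}$ and $U_j=\max_{i\le j}u_i$. Multiply (11) by $j^{-3/2}\rho^{\beta'j}$. The first term on the right is then bounded, by the choice of $\beta'$. For the other terms, (7) gives

$$E_j\,j^{-3/2}\rho^{\beta'j}\lesssim1+\sum_{i=1}^j\rho^{-(2-\beta')(j-i)}\,i^{-5/2}u_i\lesssim1+j^{-5/2}U_j .$$

Hence $u_j\lesssim1+j^{-5/2}U_{j+1}$. Absorbing finitely many indices into a constant $C'$, we get

$$U_j\le C'+\tfrac18U_{j+1}\qquad\text{for all }j .$$

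Because $G_j$ is bounded, $U_j\lesssim4^j$. Iterating gives $U_j\le\frac87C'+8^{-k}U_{j+k}$, and the last term vanishes as $k\to\infty$. This proves the claim.

On $[0,1]$ we have $(1+p\beta)/2-\beta\ge(p-1)/2>0$. So finitely many applications of the claim show that $\beta=1$ is valid. The bound on $E_j$ then follows from (7).

By (9), $\langle B\rangle_t\lesssim N_t\log^{-5/2}t$, so Lemma A.1 gives $\|B_t\|^2\lesssim N_t/\log t$. Finally,

$$\sum_{t\in I_j}\eta_t\|d_t\|\lesssim j^{-2}\rho^{j/2}G_j^{1/2}\lesssim j^{-5/4},$$

which is summable. The limit is critical because $\nabla f(x_{t_j})\to0$. ∎

**Lemma V.3 (function values).** If $p$ is a Łojasiewicz exponent at $x_\infty$, then $|f(x_t)-f(x_\infty)|\lesssim(N_t^{-1}\log^{3/2}t)^{p/2}$.

*Proof.* As $x_t\to x_\infty$, (10) holds for large $t$ with this $p$ and $v=f(x_\infty)$. Let $\delta_t=\sup_{i\ge t}\|e_i\|$, so that $\delta_t^2\lesssim N_t^{-1}\log^{3/2}t$.

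Take $t$ large. By (6), $f$ can rise in a round $i\ge t$ only if $\|\nabla f(x_i)\|\le\delta_t$, hence only if $|f(x_i)-v|\le C\delta_t^p$. It then rises by at most $\eta_i\delta_t^2/2\le\delta_t^p$.

It follows that $f(x_t)-v\ge-C\delta_t^p$, since otherwise $f$ would never rise again and could not converge to $v$. It also follows that

$$f(x_i)-v\le\max\{f(x_t)-v,\ (C+1)\delta_t^p\}\qquad\text{for all }i\ge t .$$

For $i\in I_j$, apply this with $t=t_{j-1}$, where $f(x_t)-v\le CG_{j-1}^{p/2}$. ∎

**Theorem V.4 (asymptotic efficiency).** Let Assumption 1 hold and let $f$ be a Łojasiewicz function. Run E-STORM with any $\eta>0$ and any $K$. Conditionally on $\Omega$, assumed to have positive probability, the following hold as $T\to\infty$.

(i) Almost surely, $x_T$ converges to a critical point $x_\infty$, and $f(x_T)$ converges at the rate in Lemma V.3.

(ii) With no condition on the Hessian or on the critical set,

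$$KN_T\ \mathbb E_a\big[\|\nabla f(x_a)\|^2+\|d_a\|^2\big]\ \Rightarrow\ \|\Sigma(x_\infty)^{1/2}Z\|^2 .$$

In particular, $KN_T\,\mathbb E_a\|\nabla f(x_a)\|^2$ is asymptotically dominated by a variable whose mean given $x_\infty$ is $\operatorname{tr}\Sigma(x_\infty)$.

(iii) Let $\mathcal M$ be a regular manifold. Conditionally also on $x_\infty\in\mathcal M$,

$$\sqrt{KN_T}\,\nabla f(x_a)\ \Rightarrow\ P(x_\infty)\,\Sigma(x_\infty)^{1/2}Z .$$

*Proof.* The events $\Omega_R$ increase to $\Omega$, so it suffices to work on $\Omega_R$. Part (i) is Lemmas V.2 and V.3. Write $N=N_T$.

*Step 1: the estimator behaves as a sample mean.* Split $A_T$ into $N$ martingale increments, each using one sample from every worker. An increment from round $t$ has conditional covariance $\chi_t\Sigma(x_t)/K$, which converges almost surely to $\mathbf 1_{\Omega_R}\Sigma(x_\infty)/K$.

By Assumption 1, the noise depends continuously on $x$ in $L^2$. Its squared norms are therefore uniformly integrable over the compact ball, which gives the conditional Lindeberg condition. Under these two conditions, the martingale central limit theorem [21, Corollary 3.1] gives stable convergence to the mixed Gaussian law. Since $B_T=o(\sqrt N)$,

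$$\sqrt{KN}\,e_T\Rightarrow\Sigma(x_\infty)^{1/2}Z\quad\text{on }\Omega_R.\tag{12}$$

Stability means that (12) holds jointly with $x_\infty$, and after conditioning on any fixed event of positive probability.

For $|t-T|\le2w$ we have $N_t/N\to1$ uniformly. Doob's inequality gives $\mathbb E\max_{|t-T|\le2w}\|A_t-A_T\|^2=o(N)$. Hence

$$\max_{|t-T|\le2w}\|e_t-e_T\|=o_P(N^{-1/2}).\tag{13}$$

*Step 2: the gradient is orthogonal to the direction on average.* Let $W=(T-w,T]$ be the output window. Let $W'$ be any interval of rounds, possibly random, with $W\subset W'\subset(T-2w,T+w]$. Write $\operatorname{Av}$ for the $\eta_t$-weighted mean over $W'$. The total weight is $H\asymp\sqrt N/\log^3T$.

Smoothness gives

$$\big|f(x_{t+1})-f(x_t)+\eta_t\langle\nabla f(x_t),d_t\rangle\big|\le\tfrac L2\eta_t^2\|d_t\|^2 .$$

Sum over $W'$ and divide by $H$. By Lemma V.3, the telescoped values contribute $N^{-(1+p)/2}$ times a power of $\log T$. This is $o(1/N)$ because $p>1$. As $\eta_t\to0$,

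$$\big|\operatorname{Av}\langle\nabla f(x_t),d_t\rangle\big|\le o(1/N)+o(1)\operatorname{Av}\|d_t\|^2 .$$

Together with (5), (12) and (13), this first shows that $\operatorname{Av}(\|\nabla f(x_t)\|^2+\|d_t\|^2)=O_P(1/N)$. It then shows that

$$\operatorname{Av}\langle\nabla f(x_t),d_t\rangle=o_P(1/N),\qquad \operatorname{Av}\big(\|\nabla f(x_t)\|^2+\|d_t\|^2\big)=\|e_T\|^2+o_P(1/N).\tag{14}$$

Taking $W'=W$ and using (12) proves (ii).

*Step 3: regular manifolds.* Let $x_\infty\in\mathcal M$ and $P=P(x_\infty)$. By Lemma V.2, there are $t_-\in(T-2w,T-w]$ and $t_+\in(T,T+w]$ with $\|\nabla f(x_{t_\pm})\|^2\lesssim N^{-1}\log^{5/2}T$. Take $W'=[t_-,t_+)$, so that

$$\operatorname{Av}d_t=(x_{t_-}-x_{t_+})/H .$$

By regularity, the points $x_{t_\pm}$ are within $O(N^{-q/3})$ of points $y_\pm\in\mathcal M$, which tend to $x_\infty$. Since $\mathcal M$ is $C^1$, we have $P(y_--y_+)=o(\|y_--y_+\|)$. Therefore

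$$\|P\operatorname{Av}d_t\|\le o(1)\|\operatorname{Av}d_t\|+O(N^{-q/3}/H)=o_P(N^{-1/2}).\tag{15}$$

Now average the identity

$$\|\nabla f(x_t)+Pe_t\|^2=\langle\nabla f(x_t),d_t\rangle-\langle(I-P)\nabla f(x_t),e_t\rangle+\langle Pe_t,d_t\rangle .$$

Each term on the right averages to $o_P(1/N)$. The first does so by (14). The second does so by regularity and the Cauchy–Schwarz inequality. In the third, replace $e_t$ by $e_T$ using (13), and then apply (15).

For large $T$, the window $W$ carries at least a quarter of the weight of $W'$. Using (13) again, $\mathbb E_a\|\nabla f(x_a)+Pe_T\|^2=o_P(1/N)$. Thus $\nabla f(x_a)=-Pe_T+o_P(N^{-1/2})$, and (iii) follows from (12). ∎

*Remark 2.* For a given $\Sigma$, the limit depends on $K$ only through the factor $KN_T$. The speedup is therefore exactly linear, whatever the heterogeneity. With $b_t=t$ we have $T\sim\sqrt{2N_T}$, so accuracy of order $\epsilon$ takes $O(\epsilon^{-1})$ rounds with no loss in the constant. For these objectives, this also addresses the question of reducing communication raised in [1].

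## VI. Lower Bounds

In this section $n$ is the total number of samples and $\hat x_n$ is the output, so the bounds apply to any number of workers. The first result is the classical Bayesian argument for a Gaussian mean, stated in the form of Theorem V.4(ii).

**Theorem VI.1 (the constant is optimal).** Let $f_0$ be any analytic function with $f_0(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and let $\Sigma\succ0$. Let $f(x;\xi)=f_0(x)+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(\theta,\Sigma)$. For every algorithm and every $r>0$, there is a fixed $\theta$ such that

$$\liminf_{n\to\infty}\ \mathbb P\big(n\,\mathbb E_a\|\nabla f(\hat x_n)\|^2\le r\big)\le\mathbb P\big(\|\Sigma^{1/2}Z\|^2\le r\big).$$

*Proof.* Draw $\theta\sim\mathcal N(0,\Sigma)$ and reveal all $n$ samples to the algorithm. The posterior of $\theta$ is Gaussian with covariance $\Sigma/(n+1)$. By Jensen's inequality, $\mathbb E_a\|\nabla f(\hat x_n)\|^2\ge\|\theta+\mathbb E_a\nabla f_0(\hat x_n)\|^2$.

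By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. So the probability in the statement, averaged over $\theta$, is at most $\mathbb P(\|\Sigma^{1/2}Z\|^2\le r(n+1)/n)$. Fatou's lemma gives a fixed $\theta$. ∎

Call an algorithm *one-point* if it observes only one gradient of each sample. This includes SGD, heavy ball and Adam, with any averaging. The next proof nests the noisy binary search instances of Foster et al. [22] inside a single function.

**Theorem VI.2 (variance reduction is necessary).** For every one-point algorithm there is a convex, $1$-smooth, coercive Łojasiewicz function $f$ on $\mathbb R$ such that, with samples $f(x)+\xi x$ and $\xi\sim\mathcal N(0,1)$,

$$\limsup_{n\to\infty}\ \mathbb P\Big(|f'(\hat x_n)|\ge\frac13\sqrt{\frac{\log n}{n}}\Big)\ge\frac34 .$$

On the same instance, E-STORM satisfies $\sqrt n\,f'(x_a)\Rightarrow\mathcal N(0,1)$.

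*Proof.* Let $h_0=1/4$, $h_j=h_{j-1}^2$ and $J_1=[0,h_0]$. Given an interval $J_j$ of length $h_{j-1}$, cut it into $D_j=1/(4h_{j-1})$ cells of length $4h_j$. Choose a cell $C_j$ uniformly at random, and let $J_{j+1}$ be its concentric subinterval of length $h_j$. Let $x^*$ be the common point of these closed intervals.

Define $f'$ as follows.

- On $J_j$, it equals $-h_j$ to the left of $C_j$ and $h_j$ to the right, including at the endpoints of $C_j$.
- On the two components of $C_j\setminus J_{j+1}$, it is linear, running from $-h_j$ to $-h_{j+1}$ and from $h_{j+1}$ to $h_j$.
- Outside $J_1$ it continues with slope $1$, and $f'(x^*)=0$.

Then $f'$ is non-decreasing and $1$-Lipschitz, and it vanishes only at $x^*$. On $J_j\setminus J_{j+1}$ we have $|x-x^*|\le h_{j-1}\le|f'(x)|^{1/4}$. By convexity, $f(x)-f(x^*)\le|f'(x)|^{5/4}$ on $J_1$. So $f$ is Łojasiewicz and $\{x^*\}$ is regular. Theorem V.4(iii) and Lemma A.2 give the claim about E-STORM.

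Now condition on $C_1,\dots,C_{j-1}$. All possible derivatives agree outside $J_j$ and are bounded by $h_j$ on it. Compare with the observations obtained when $f'$ is replaced by $0$ on $J_j$. By the chain rule, the relative entropy of $n$ adaptive observations is at most $nh_j^2/2$. This also bounds their mutual information with $C_j$.

For $n_j=\lfloor(\log D_j)/(2h_j^2)\rfloor$, Fano's inequality shows that $\hat x_{n_j}$ lies in the interior of $C_j$ with probability at most $1/4+\log2/\log D_j$. Everywhere else, $|f'|\ge h_j$. Since $\log D_j\sim\frac14\log n_j$, we have $h_j^2\ge\log n_j/(9n_j)$ for large $j$.

The stated event thus has probability at least $3/4-o(1)$ along $n_j$, on average over $f$. The reverse Fatou lemma gives one fixed $f$. ∎

## VII. Conclusion

On analytic and semi-algebraic objectives with bounded sublevel sets, finding a stationary point asymptotically costs no more than estimating one gradient. The estimator of [1], run with a different schedule, attains this limit with exactly linear speedup, without curvature and without tuning.

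The exact constant is asymptotic, for a fixed objective and a fixed $K$, and we do not bound the time at which it takes effect. Theorem IV.3 gives a finite-time guarantee, but for a different algorithm and with the descent length in its constant. It remains open whether a single schedule can provide both, and whether the last iterate can replace the random one in Theorem V.4.

## References

[1] P. Khanduri, P. Sharma, S. Kafle, S. Bulusu, K. Rajawat, P. K. Varshney, "Distributed stochastic non-convex optimization: Momentum-based variance reduction," arXiv, May 2020.

[2] A. Cutkosky, F. Orabona, "Momentum-based variance reduction in non-convex SGD," NeurIPS, 2019.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[4] B. Polyak, A. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 1992.

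[5] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[6] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, "Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality," NeurIPS, 2022.

[7] I. Fatkhullin, A. Barakat, A. Kireeva, N. He, "Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies," ICML, 2023.

[8] W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang, Z. Li, "Convergence analysis of STORM under different geometries," arXiv:2610.01599.

[9] S. Masiha, N. Kiyavash, P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278.

[10] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," Stochastic Process. Appl., 2015.

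[11] N. Zhang, "An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence," arXiv:2608.16355.

[12] C. J. Li, W. Mou, M. Wainwright, M. Jordan, "ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm," COLT, 2022.

[13] S. Dereich, S. Kassing, "Central limit theorems for stochastic gradient descent with averaging for stable manifolds," Electron. J. Probab., 2023.

[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," Ann. Inst. Fourier, 1998.

[15] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," Trans. Amer. Math. Soc., 2010.

[16] Q. Zhou, "Near-optimal complexity of finding approximate local minima of nonconvex finite sums," arXiv:2611.05807.

[17] P. Khanduri et al., "STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning," NeurIPS, 2021.

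[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[19] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, 1965.

[20] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," Math. Ann., 1983.

[21] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[22] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," COLT, 2019.

## Appendix

**Lemma A.1 (standard martingale bound).** Let $X_t$ be a square-integrable vector martingale with $X_0=0$ and predictable quadratic variation $\langle X\rangle_t=\sum_{i\le t}\mathbb E_{i-1}\|X_i-X_{i-1}\|^2$. Let $h(u)=(2+u)\log^{3/2}(2+u)$. Then $\|X_t\|^2=O(h(\langle X\rangle_t))$ almost surely.

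*Proof.* The martingale $\sum_{i\le t}(X_i-X_{i-1})/\sqrt{h(\langle X\rangle_i)}$ has second moments at most $\int_0^\infty du/h(u)<\infty$. It is therefore almost surely bounded. Summation by parts gives the claim. ∎

**Lemma A.2 (bounded iterates).** Let $f$ have bounded sublevel sets.

1. Under Assumption 2, the iterates of E-STORM are almost surely bounded.
2. Under Assumption 1, start with any ball about the origin containing $x_1$. Whenever an iterate leaves the ball, double its radius, halve $\eta$, and restart E-STORM from $x_1$ with fresh samples. Almost surely there are finitely many restarts. If $f$ is Łojasiewicz, Theorem V.4 holds for the last run.

*Proof.* Under Assumption 2, (8) holds with $R=\infty$. So $f(x_t)$ is almost surely bounded, which proves item 1.

For item 2, put $\Lambda=4(\Delta+1)$ and choose $R$ such that $f-\min f\ge\Lambda$ whenever $\|x\|\ge R-1$. For all sufficiently small $\eta$, (8) holds from $t=1$, and

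$$\mathbb E\Phi_1+\sum_{t\ge1}\frac{C_R\eta_t}{tb_t}\le\Delta+1 .$$

By the maximal inequality for non-negative supermartingales, with probability at least $3/4$ we have $\Phi_t<\Lambda$ for all $t$. On this event, $\chi_t=1$ implies $\|x_t\|<R-1$ and, for small $\eta$,

$$\eta_t\|d_t\|\le\eta_1\max_{\|x\|\le R}\|\nabla f(x)\|+\sqrt{\eta_1\Lambda}\le1 .$$

Hence $\chi_{t+1}=1$, and by induction the run stays in the ball of radius $R$.

So every sufficiently late run, once started, is the last with probability at least $3/4$. The runs are independent and the convergence in (12) is stable, so Theorem V.4 holds conditionally on any given run being the last. ∎
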